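# Minimax Bayesian estimation of level sets with clipped and pooled priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct priors whose Bayes estimates of density level sets converge at the minimax rate, for the Lebesgue measure of the symmetric difference. Starting from any prior on positive densities on $[0,1]^d$, for instance a Voronoi prior, we clip the density on random sets, take the geometric mean of $M\ge4$ independent copies, and put the missing mass outside the cube. The posterior then obeys a maximum principle, which yields an oracle inequality for every bounded density, simultaneously over the levels.

For boundaries of Hölder smoothness $\gamma$ and margin exponent $\alpha$, the risk is at most a constant times $n^{-\gamma/((2\alpha+1)\gamma+d-1)}$, with a prior that does not depend on $n$, $\alpha$, $\gamma$ or the level. This holds in two situations. In the first, only the target set is regular, the margin condition is two-sided, the density is bounded below, and $M$ exceeds a constant determined by these bounds. In the second, all level sets are regular, $\alpha>0$, and $M=4$ suffices. The density need not be continuous.

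**Résumé**

Nous construisons des lois a priori dont la loi a posteriori vérifie un principe du maximum. Sous des conditions de marge et de régularité des contours, et pour un paramètre $M$ assez grand, l'estimateur bayésien d'un ensemble de niveau d'une densité bornée atteint la vitesse minimax, sans connaissance des exposants et sans continuité de la densité.

**Key words:** Bayesian nonparametrics, level sets, adaptation, minimax rates, maximum principle.

**AMS subject classification.** Primary: 62G07, 62G20; Secondary: 62C10, 62C20.

## 1 Introduction

We observe a sample $X^{(n)}=(X_1,\dots,X_n)$ from a bounded density $f_0$ on $E=[0,1]^d$, $d\ge2$, and wish to recover the sets
$$G_\lambda=\{x\in E: f_0(x)\ge\lambda\},\qquad\lambda>0.$$
Their components are the clusters of Hartigan (1975), and their complements are used to flag outliers. Errors are measured by $L(G,G')=\mu(G\triangle G')$, where $\mu$ is Lebesgue measure.

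A level set can be far easier to estimate than the density. The excess mass estimates of Hartigan (1987), Müller and Sawitzki (1991) and Polonik (1995) rely on the regularity of the set alone. Tsybakov (1997) found the minimax rate for planar star-shaped sets with boundary of smoothness $\gamma$, when $|f_0-\lambda|$ is comparable to the $\alpha$-th power of the distance to the boundary. In dimension $d$ this rate reads
$$r_n=n^{-1/(2\alpha+1+\rho)},\qquad \rho=(d-1)/\gamma. \tag{1}$$
Willett and Nowak (2007) and Singh, Scott and Nowak (2009) adapt to $\alpha$, up to logarithms, for boundaries of Lipschitz type. In classification, Tsybakov (2004) and Lecué (2007) adapt to both margin and complexity by aggregation, for one prescribed threshold. Rigollet and Vert (2009) treat plug-in estimates for Hölder densities.

A Bayesian approach was proposed by Gayraud and Rousseau in the working paper referred to below as GR. They put a prior on densities that are constant on random Voronoi tiles, identify the Bayes estimate for the loss $L$, and deduce its consistency from Hellinger consistency of the posterior. Gayraud and Rousseau (2005) give upper bounds on the rate, with an application to Hölder densities. W. Li and Ghosal (2021) obtain rates from contraction in supremum norm, again for smooth functions. For the edge of an image, which corresponds to $\alpha=0$, M. Li and Ghosal (2017) and, with a Gibbs posterior, Syring and Martin (2020) reach the minimax rate up to logarithms.

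These works leave open whether the estimate of GR can match the excess mass method. We know of no fixed prior shown to attain (1) adaptively in $\alpha$ and $\gamma$. The difficulty is that a posterior has to explain all the data. In Tsybakov's classes the density may oscillate arbitrarily between two envelopes, so it cannot be estimated at any uniform rate, and most of the likelihood concerns features unrelated to $G_\lambda$. An argument based on a global distance cannot succeed.

We give a positive answer by modifying the prior, keeping Bayes' rule and the estimate of GR unchanged. The main tool is a maximum principle: on any simple set, a posterior draw stays close to the range of $f_0$ on that set. The error depends on the complexity of the set and of the bounds, and not on that of $f_0$, inside the set or outside it. No sieve, test or entropy condition on the densities is needed.

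Several ingredients have antecedents. Clipping on random sets extends the dead leaves model of Matheron (1968), and the geometric mean is an unnormalised logarithmic pool (Genest and Zidek, 1986). Pooling turns the posterior into a product of fractional posteriors, whose global behaviour was studied by Walker and Hjort (2001), Zhang (2006) and Bhattacharya, Pati and Yang (2019). Comparing a bad parameter with a repaired one is an idea found in Hoffmann, Rousseau and Schmidt-Hieber (2015); local results for particular priors are in Ročková and Rousseau (2024). The stability of exponential weights under the addition of one observation is familiar from McSherry and Talwar (2007). Priors built on nets appear in Ghosal, Ghosh and van der Vaart (2000).

Section 2 describes the prior and the estimate, and Section 3 states the results. Examples and limitations are discussed in Section 4. Section 5 contains the proofs, apart from those of two lemmas, which are in the appendix.

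## 2 Definition of the Bayesian estimate

### 2.1 Construction of the prior $\Pi$

Let $\pi_0$ be any prior on everywhere positive probability densities on $E$, with $(g,x)\mapsto g(x)$ measurable. It may be the Voronoi prior of GR, or the point mass at the uniform density.

A *clip* is a triple $c=(A,a,b)$, where $A\subset E$ is a Borel set and $a\le b$ are measurable functions on $A$, bounded away from zero and infinity. It acts on a function $g$ by
$$g^c=\min\{b,\max(a,g)\}\ \text{ on }A,\qquad g^c=g\ \text{ off }A.$$

Let $w$ be a probability on a countable family of clips. Draw $g$ from $\pi_0$ and toss a fair coin until the first tail. After each head, draw $c$ from $w$ and replace $g$ by $g^c/\int g^c$. Call $\pi$ the law of the result. Conditioning on the last clip shows that, for every $c$ and every measurable $F\ge0$,
$$\int F(g)\,d\pi(g)\ \ge\ \frac{w(c)}2\int F\Big(g^c\Big/\!\int g^c\Big)\,d\pi(g). \tag{2}$$
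Also $\pi\ge\pi_0/2$.

Fix an integer $M\ge4$, draw $g_1,\dots,g_M$ independently from $\pi$, and put
$$f=(g_1\cdots g_M)^{1/M}\quad\text{on }E.$$
By Hölder's inequality, $\int_E f\le1$. Spread the remaining mass uniformly on a fixed cube disjoint from $E$. Then $f$ is a probability density on $\mathbb R^d$, and its law $\Pi$ is our prior.

We write $\Pi_n$ for the ordinary posterior and $\mathbb E$ for expectation over samples from $f_0$. All observations lie in $E$, so the likelihood factorises over $g_1,\dots,g_M$. Under $\Pi_n$ these are therefore independent, with common law
$$d\pi_n(g)\ \propto\ \prod_{i=1}^n g(X_i)^{1/M}\,d\pi(g). \tag{3}$$
The normalising constant is positive. It is almost surely finite, since its mean is at most $(\sup f_0)^n$.

### 2.2 Loss function and Bayes estimate

Let $G_\lambda(f)=\{x\in E:f(x)\ge\lambda\}$. As shown in GR, the posterior expected loss is minimised by
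$$\hat G_\lambda=\{x\in E:\ \Pi_n(f(x)\ge\lambda)\ge1/2\}.$$
A point misclassified by $\hat G_\lambda$ is misclassified with posterior probability at least $1/2$. Hence
$$L(\hat G_\lambda,G_\lambda)\le2\int L(G_\lambda(f),G_\lambda)\,d\Pi_n(f). \tag{4}$$
All our upper bounds for level sets are proved for the right side of (4), so they also bound the posterior contraction rate of the set.

## 3 Main results

Put $f_n=\max(f_0,1/n)$. A clip $c=(A,a,b)$ is *admissible* if
$$a\,(b/a)^{1/M}\ \le\ f_n\ \le\ b\,(a/b)^{1/M}\quad\text{on }A. \tag{5}$$
Thus $\log f_n$ must lie in $[\log a,\log b]$ and avoid a fraction $1/M$ of this interval at each end. We measure how far $f$ leaves the range $[a,b]$ by
$$D_c(f)=\int_A\big(\sqrt f-\sqrt{f^c}\big)^2d\mu .$$

**Theorem 1 (maximum principle).** *For every bounded density $f_0$, every $n\ge1$ and every admissible clip with $w(c)>0$,*
$$\mathbb E\int\exp\Big\{\frac n{M^2}D_c(f)\Big\}\,d\Pi_n(f)\ \le\ \frac{15\sqrt n}{w(c)} .$$

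For level sets, clips with constant bounds suffice. Let $\nu$ be a probability on a countable family of Borel subsets of $E$, and put $\kappa(A)=-\log\nu(\{A\})$. We assume:

**C1** For every set $A$ of this family and all integers $k\ge0$ and $i\le j$,
$$w\big(A,e^{i2^{-k}},e^{j2^{-k}}\big)\ \ge\ \frac{e^{-\kappa(A)}\,2^{-k}}{25(1+|i|)^2(1+|j|)^2}.$$

The right sides sum to less than $1/2$, so such a $w$ exists for every $\nu$.

Say that $A$ has *margin $t>0$ at level $\lambda$* if one of the two functions $\pm\log(f_n/\lambda)$ takes all its values on $A$ in $[t,Mt/2]$. Define
$$\mathcal R_n(\lambda)=\inf\Big\{\mu\Big(E\setminus\bigcup_jA_j\Big)+\frac{M^2}{n\lambda}\sum_j\frac{\kappa(A_j)+\log n}{\min(t_j,1)^2}\Big\},$$
where the infimum runs over finite families of sets $A_j$ with margins $t_j$ at level $\lambda$.

**Theorem 2 (oracle inequality).** *Assume C1 and $n\ge\max(M,\sup f_0)$. There is a random variable $V_n$, whose mean is bounded by an absolute constant, such that almost surely*
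$$L(\hat G_\lambda,G_\lambda)\le V_n\,\mathcal R_n(\lambda)\qquad\text{for all }\lambda\in(1/n,n].$$

To obtain rates, we describe sets by functions that play the role of a signed distance.

**Definition 1.** *A function $\varphi$ describes a set $G$ if $\{\varphi>0\}\subset G\subset\{\varphi\ge0\}$. A class $\Phi$ of measurable functions on $E$, containing the constants $\pm1$, is regular with exponent $\rho>0$ if, for some $Q\ge1$ and all $0<\delta\le1$:*

1. *$|\varphi|\le Q$ and $\mu\{|\varphi|\le\delta\}\le Q\delta$ for every $\varphi\in\Phi$;*
2. *$\Phi$ is covered by at most $\exp(Q\delta^{-\rho})$ balls of radius $\delta$ in supremum norm.*

The basic example is the class of *boundary fragments*, $\varphi(x)=\phi(x_1,\dots,x_{d-1})-x_d$, with $\phi$ in a Hölder ball of order $\gamma>0$. Here $\rho=(d-1)/\gamma$. In all examples the constants $\pm1$ are adjoined.

For a regular class $\Phi$, we require of $\nu$:

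**C2** There is a constant $C$ such that, for all $\varphi,\varphi'\in\Phi$, $u,u'\in\mathbb R$ and $0<\epsilon\le1$, some set $A$ with $\kappa(A)\le C\epsilon^{-\rho}$ satisfies
$$\{\varphi\ge u+\epsilon,\ \varphi'\le u'-\epsilon\}\subset A\subset\{\varphi>u,\ \varphi'<u'\}.$$

Section 4.1 gives one $\nu$ that satisfies C2 for all Hölder fragments, for Hölder star-shaped sets and for convex sets.

On the density we impose one of two conditions, modelled on Tsybakov (1997) and Polonik (1995) respectively. In both, $B_1$ and $B_2$ denote positive constants.

**C3** The set $G_\lambda$ is described by some $\varphi\in\Phi$, and $B_1|\varphi|^\alpha\le|f_0-\lambda|\le B_2|\varphi|^\alpha$ wherever $\varphi\neq0$. Here $\alpha\ge0$.

**C4** Every level set of $f_0$ is described by a member of $\Phi$, and $\mu\{|f_0-\lambda|\le t\}\le B_2t^{1/\alpha}$ for all $t>0$. Here $\alpha>0$.

**Theorem 3 (adaptive rates).** *Let $\Phi$ be regular with exponent $\rho$, assume C1 and C2, and put $r_n=n^{-1/(2\alpha+1+\rho)}$. Suppose $f_0\le m_1$ and $0<\lambda\le m_1$.*

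*(i) Assume C3 and $\min(f_0,\lambda)\ge m_0>0$. For every fixed $M\ge4$ with $M\ge4B_2m_1/(B_1m_0)$,*
$$\mathbb E\,L(\hat G_\lambda,G_\lambda)\le Cr_n.$$

*(ii) Assume C4. The same bound holds for every fixed $M\ge4$, with no lower bound on $f_0$.*

*(iii) Assume C3, with no lower bound on $f_0$ and no restriction on $B_2/B_1$. For $M=\max(4,\lceil\log^2n\rceil)$,*
$$\mathbb E\,L(\hat G_\lambda,G_\lambda)\le C(\log^4n/n)^{1/(2\alpha+1+\rho)}.$$

*The constant $C$ is independent of $n$ and of $\pi_0$, and is uniform over the densities satisfying the stated conditions.*

In (i) and (ii), one prior serves all sample sizes, levels and exponents. The rate cannot be improved, even by an estimate that knows the exponents. This is essentially Tsybakov's lower bound, which we verify for our classes.

**Proposition 1.** *Let $\gamma>0$, $\alpha\ge0$ and $\lambda=1$. For a class of boundary fragments of order $\gamma$ and suitable constants, the minimax risk over the densities of Theorem 3(i) is at least $r_n/C$ for large $n$. If $\alpha>0$, the same holds for the densities of Theorem 3(ii).*

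Finally, for fixed $M$, the new prior retains the global rate that the prior mass of $\pi_0$ provides.

**Proposition 2.** *If $n\varepsilon^2\ge1$ and $\pi_0\{g:\int f_0\log(f_0/g)\le\varepsilon^2\}\ge e^{-n\varepsilon^2}$, then*
$$\mathbb E\int\|f-f_0\|_{L^1(\mathbb R^d)}\,d\Pi_n(f)\le6M^{3/2}\varepsilon .$$

## 4 Remarks

### 4.1 Generality of condition C2

Call a family of classes a *chain* if it is totally ordered by inclusion.

**Lemma 1.** *Given countably many chains, there is a single $\nu$ that satisfies C2 for every regular class belonging to one of them.*

The following classes are regular.

- Boundary fragments, with $\rho=(d-1)/\gamma$, by the entropy bound of Kolmogorov and Tikhomirov (1961) for Hölder balls.
- Star-shaped sets about a fixed point $z$, with the same exponent. Take $\varphi(x)=\phi((x-z)/|x-z|)-|x-z|$, with $\phi$ in a Hölder ball on the sphere and $\varphi(z)=0$.
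- Convex sets, described by their signed distance in $\mathbb R^d$, with $\rho=(d-1)/2$ (Bronshtein, 1976).
- Unions and intersections of a bounded number of such sets, described by maxima and minima.

If distances are scaled to be at most one, Hölder balls with a given integer radius and a given value of $\lceil\gamma\rceil$ form a chain. Lemma 1 therefore covers all these classes, for all real $\gamma>0$ at once. In particular, Theorem 3(ii) applies to every bounded quasi-concave density that satisfies its margin condition.

### 4.2 An explicit prior in the plane

The measure $\nu$ of Lemma 1 is built from nets. At the cost of a logarithm, random triangles suffice. Let $d=2$. Draw $k$ from a geometric law, draw three vertices uniformly from $2^{-k}\mathbb Z^2\cap[-1,2]^2$, and intersect the triangle with $E$. Then $\kappa\le C(k+1)$.

Suppose $\partial G_\lambda$ consists of finitely many disjoint simple closed $C^2$ curves inside $E$. Let $f_0$ and $M$ be as in Theorem 3(i), with $\varphi$ the signed distance. The strip at distance $s$ used in Section 5.3 is covered by $O(s^{-1/2})$ triangles, with $2^{-k}\asymp s$, that lie within the corresponding enlarged strip. The computation there then bounds the risk by $C(\log n/n)^{2/(4\alpha+3)}$.

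### 4.3 Local rates and flat parts

Theorem 1 also gives local rates for the density. Suppose that on $A$ we have $f_0\ge1/n$ and $|\log f_0-\psi|\le\epsilon\le1$. The clip $c=(A,e^{\psi-2\epsilon},e^{\psi+2\epsilon})$ is admissible, and $|\log(f^c/f_0)|\le3\epsilon$ on $A$. By Jensen's inequality,
$$\mathbb E\int\!\!\int_A(\sqrt f-\sqrt{f_0})^2d\mu\,d\Pi_n\le26\,\epsilon^2\int_Af_0+\frac{2M^2}n\log\frac{15\sqrt n}{w(c)} .$$
The behaviour of $f_0$ outside $A$ plays no part in this bound.

GR point out that flat parts of $f_0$ at level $\lambda$ may be badly estimated. If all level sets are described by $\Phi$, and C1 and C2 hold, an offset in the manner of Rigollet and Vert (2009) restores consistency. Apply (10) below at the level $\lambda_n=\lambda e^{-2t}$, with $t=n^{-1/4}$ and $M$ fixed. This gives
$$\mathbb E\,L(\hat G_{\lambda_n},G_\lambda)\le C\mu\{\lambda e^{-3t}\le f_0<\lambda\}+o(1)\longrightarrow0,$$
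whatever the measure of $\{f_0=\lambda\}$.

### 4.4 The role of pooling, and limits of the results

Theorem 1 is false for $M=1$, as an example in the style of Barron, Schervish and Wasserman (1999) shows. Let $f_0=1$ and $c=(E,1,1)$. Under $\pi_0$, choose $k$ with probability proportional to $k^{-2}$ and cut $E$ into $2^k$ equal slabs. Give the two halves of each slab the values $1/2$ and $3/2$, in independent random order. For these densities $D_c$ is a positive constant.

When $k=\lceil3\log_2n\rceil$, the observations fall in distinct slabs with probability tending to one, and this component then has marginal likelihood one. The total marginal likelihood has mean one. So, with probability bounded away from zero, the component keeps posterior mass at least $1/(C\log^2n)$. The exponential moment therefore grows exponentially in $n$.

We do not renormalise the geometric mean, since this would shift all levels by a global factor. If all the mass must stay in $E$, the deficit can be put on a cube of volume $n^{-2}$ inside $E$. Then (3) holds unless an observation falls in that cube, an event of probability at most $m_1/n$. Theorem 3 remains true, but the prior now depends on $n$.

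We make no claim for the unmodified Voronoi prior, for the Hausdorff distance, or about computing time. We also do not know whether the condition on $M$ in Theorem 3(i) can be removed.

## 5 Proofs

Throughout, $\eta=1/M$, and $C$ denotes a constant that may change from line to line. We use twice the inequality
$$\eta y+(1-\eta)z-y^\eta z^{1-\eta}\ge\eta(\sqrt y-\sqrt z)^2,\qquad y,z\ge0. \tag{6}$$
It follows from $y^\eta z^{1-\eta}=(\sqrt{yz})^{2\eta}z^{1-2\eta}\le2\eta\sqrt{yz}+(1-2\eta)z$.

### 5.1 Proof of Theorem 1

We first work with a Poisson number of observations. Write $\mathbf E_h$ for expectation when $\xi$ is a Poisson process on $E$ with integrable intensity $h$.

**Lemma 2.** *Let $\sigma\ge1$ be a bounded function on $A$. Let $R\ge0$ be a function of finite point configurations such that*
$$R(\xi)/\sigma(x)\le R(\xi+\delta_x)\le\sigma(x)R(\xi)\qquad\text{for all }\xi\text{ and all }x\in A .$$
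*If $r>0$, $r=1$ off $A$, and $hr$ is integrable, then*
$$\mathbf E_h\Big[R(\xi)\prod_{x\in\xi}r(x)\Big]\le\mathbf E_h[R(\xi)]\ \exp\int_Ah\Big\{\sigma(r-1)_+-\frac{(1-r)_+}\sigma\Big\}d\mu .$$

For a positive integrable function $g$ on $E$, put
$$W_g(\xi)=e^{-\eta n\int g}\prod_{x\in\xi}g(x)^\eta,\qquad Z=\int W_g\,d\pi(g),\qquad Z^c=\int W_{g^c}\,d\pi(g).$$
The functions $g^c$ are not normalised here. Ratios with denominator $Z^c=\infty$ are set to zero.

**Step 1: comparison of a density with its clipped version.** Fix $g$ and let
$$R=W_{g^c}/Z^c,\qquad r=(g/g^c)^\eta,\qquad\sigma=(b/a)^\eta .$$
Every clipped function takes its value at $x\in A$ in $[a(x),b(x)]$. Adding the point $x$ therefore multiplies each of $W_{g^c}$ and $Z^c$ by a number in $[a(x)^\eta,b(x)^\eta]$. So $R$ satisfies the hypothesis of Lemma 2. Since
$$W_g=W_{g^c}\,e^{-\eta n\int(g-g^c)}\prod_{x\in\xi}r(x),$$
the lemma gives
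$$\mathbf E_{nf_0}\frac{W_g}{Z^c}\le\mathbf E_{nf_0}\frac{W_{g^c}}{Z^c}\cdot\exp\Big(n\int_A\Big\{\sigma f_0(r-1)_+-\frac{f_0}\sigma(1-r)_+-\eta(g-g^c)\Big\}d\mu\Big).$$

Where $r>1$ we have $g^c=b$, and (5) gives $\sigma f_0\le b$. Where $r<1$ we have $g^c=a$, and (5) gives $f_0/\sigma\ge a-1/n$. By (6), the expression in braces is thus at most
$$g^c(r-1)-\eta(g-g^c)+\frac1n\ \le\ -\eta\big(\sqrt g-\sqrt{g^c}\big)^2+\frac1n .$$
Multiply the bound on $\mathbf E_{nf_0}[W_g/Z^c]$ by $e^{\eta nD_c(g)}$ and integrate with respect to $\pi$. As $\int W_{g^c}\,d\pi/Z^c\le1$, we obtain
$$\mathbf E_{nf_0}\Big[\frac1{Z^c}\int e^{\eta nD_c(g)}\,W_g\,d\pi(g)\Big]\le e. \tag{7}$$

**Step 2: return to a sample of size $n$.** The process $\xi$ has exactly $n$ points with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. Conditionally on this event, it is a sample from $f_0$.

On this event, $W_g\,d\pi/Z$ is the measure $\pi_n$ of (3). Moreover, for any probability density $g$ and any $s>0$,
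$$W_{sg}=(se^{1-s})^{\eta n}W_g\le W_g .$$
Normalising $g^c$ can therefore only increase $W_{g^c}$, and (2) yields $Z^c\le2Z/w(c)$. With (7), this gives
$$\mathbb E\int e^{\eta nD_c(g)}d\pi_n(g)\le\frac{2e^2\sqrt n}{w(c)}\le\frac{15\sqrt n}{w(c)}. \tag{8}$$

**Step 3: pooling.** At each point of $A$, the value of $f$ lies between $\min_ig_i$ and $\max_ig_i$. The distance from $\sqrt f$ to $[\sqrt a,\sqrt b]$ is thus at most the largest of the corresponding distances for the $\sqrt{g_i}$. Hence $D_c(f)\le\sum_iD_c(g_i)$, and by convexity
$$e^{nD_c(f)/M^2}\le\frac1M\sum_{i=1}^Me^{\eta nD_c(g_i)} .$$
Each $g_i$ has posterior law $\pi_n$, so (8) concludes the proof. ∎

### 5.2 Proof of Theorem 2

In this proof all constants are absolute. Put
$$U(f)=\log\Big(1+\sum_{c\text{ admissible}}w(c)^2e^{nD_c(f)/M^2}\Big).$$
Theorem 1 and Jensen's inequality give $\mathbb E\int U\,d\Pi_n\le\log(1+15\sqrt n)\le C\log n$. For every $f$ and every admissible $c$,
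$$D_c(f)\le\frac{M^2}n\Big\{2\log\frac1{w(c)}+U(f)\Big\}.$$

Let $A$ be nonempty, with $\kappa(A)<\infty$ and margin $t$ at a level $\lambda\in(1/n,n]$. Put $\tau=\min(t,1)$. We claim that
$$\mu\big(A\cap(G_\lambda(f)\triangle G_\lambda)\big)\le\frac{CM^2}{n\lambda\tau^2}\{\kappa(A)+\log n+U(f)\}. \tag{9}$$
If $t<1/n$, the right side exceeds one. Otherwise $1/n\le t\le2\log n$, because $f_n$ and $\lambda$ lie in $[1/n,n]$. Choose $k$ with $\tau/16<2^{-k}\le\tau/8$.

Suppose first that $f_n>\lambda$ on $A$, so that $A\subset G_\lambda$. Choose constants $a$ and $b$, with logarithms in $2^{-k}\mathbb Z$, such that
$$\frac t8\le\log\frac a\lambda\le\frac t4,\qquad\frac{2Mt}3\le\log\frac ba\le\frac{3Mt}4 .$$
Since $\eta\le1/4$,
$$\log\frac a\lambda+\eta\log\frac ba\le t,\qquad\log\frac a\lambda+(1-\eta)\log\frac ba\ge\frac{Mt}2 .$$
So $c=(A,a,b)$ is admissible. The integers $2^k$, $|i|$ and $|j|$ in C1 are at most $Cn^3$, whence $\log(1/w(c))\le\kappa(A)+C\log n$. At a misclassified point of $A$ we have $f<\lambda$, and then
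$$\sqrt{f^c}-\sqrt f\ge\sqrt a-\sqrt\lambda\ge\sqrt\lambda\,\tau/16 .$$
This proves (9) in the first case.

If $f_n<\lambda$ on $A$, take instead $t/8\le\log(\lambda/b)\le t/4$, with the same range for $\log(b/a)$. The clip is admissible by symmetry. At a misclassified point $f\ge\lambda$, and
$$\sqrt f-\sqrt{f^c}\ge\sqrt\lambda(1-e^{-t/16})\ge\sqrt\lambda\,\tau/17 .$$
So (9) holds again.

Sum (9) over a family $(A_j)$, add the measure of the uncovered set, and take the infimum. We get
$$L(G_\lambda(f),G_\lambda)\le C\Big(1+\frac{U(f)}{\log n}\Big)\mathcal R_n(\lambda).$$
The function $U$ does not depend on $\lambda$. By (4), the theorem holds with $V_n=2C(1+\int U\,d\Pi_n/\log n)$. ∎

### 5.3 Proof of Theorem 3

Since $L\le1$, we may take $n$ large. It suffices to bound $\mathcal R_n(\lambda)$.

**Parts (i) and (iii).** Under (i), $f_n=f_0$ and
$$|f_0-\lambda|/m_1\le|\log(f_n/\lambda)|\le|f_0-\lambda|/m_0 .$$
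Under (iii), considering separately $f_n\ge\lambda/2$ and $f_n<\lambda/2$ gives
$$\frac{|f_0-\lambda|}{2m_1}\le|\log(f_n/\lambda)|\le\frac{4\log n}\lambda|f_0-\lambda| .$$
Put $B=B_1/m_1$ in case (i) and $B=B_1/(2m_1)$ in case (iii). By C3 and the choice of $M$, wherever $\varphi\ne0$ the function $\log(f_n/\lambda)$ has the sign of $\varphi$, and
$$B|\varphi|^\alpha\le|\log(f_n/\lambda)|\le\frac M4B|\varphi|^\alpha .$$

Fix $q\in(1,2]$ with $q^{3\alpha}\le2$. Let $\delta=(M^2/n)^{1/(2\alpha+1+\rho)}$ and $s_j=\delta q^j$. There are $O(\log n)$ indices $j\ge0$ with $s_j\le Q$. For each of them and each sign, apply C2 with $\varphi'=\varphi$ and $\epsilon=\min(1,s_j-s_{j-1})$. We obtain sets with
$$\{s_j\le\pm\varphi\le s_{j+1}\}\subset A_j^\pm\subset\{s_{j-1}<\pm\varphi<s_{j+2}\},\qquad\kappa(A_j^\pm)\le Cs_j^{-\rho}.$$
By the choice of $q$, the set $A_j^\pm$ has margin $Bs_{j-1}^\alpha$. These sets cover $\{|\varphi|\ge\delta\}$. Therefore
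$$\mathcal R_n(\lambda)\le Q\delta+\frac{CM^2}n\sum_j\frac{s_j^{-\rho}+\log n}{s_j^{2\alpha}}\le Q\delta+\frac{CM^2}{n\delta^{2\alpha}}\big(\delta^{-\rho}+\log^2n\big)\le C\delta .$$

**Part (ii).** Let $n^{-1/2}\le t\le1$, and put $t_j=2^jt$ and $\tau_j=\min(t_j,1)$. For $j\ge0$ with $t_j\le2\log n$, consider the layers
$$\{t_j\le\log(f_n/\lambda)<2t_j\},\qquad\{t_j<\log(\lambda/f_n)\le2t_j\}.$$
They cover $\{|\log(f_n/\lambda)|>t\}$, and they have margin $t_j$ because $M\ge4$.

A level set of $f_n$ is either a level set of $f_0$ or $E$. So each layer is a difference $G\setminus G'$ of sets described by some $\varphi,\varphi'\in\Phi$. Apply C2 with $u=u'=0$ and $\epsilon_j=(n\tau_j^2)^{-1/(1+\rho)}$. This gives a subset $A$ of the layer, which omits measure at most $2Q\epsilon_j$ and satisfies $\kappa(A)/(n\tau_j^2)\le C\epsilon_j$.

The terms with $t_j\le1$ form geometric series, and there are $O(\log\log n)$ other terms. Hence
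$$\mathcal R_n(\lambda)\le\mu\{|\log(f_0/\lambda)|\le t\}+C\Big\{(nt^2)^{-\frac1{1+\rho}}+\frac{\log n}{nt^2}+n^{-\frac1{1+\rho}}\log\log n\Big\}. \tag{10}$$
This bound is uniform for $\lambda$ in compact subsets of $(0,\infty)$, and it does not use the margin condition.

Now take $t=r_n^\alpha$, so that $nt^2=r_n^{-1-\rho}$. By C4, the first term of (10) is at most $B_2(2\lambda t)^{1/\alpha}\le Cr_n$. The remaining terms are $O(r_n)$, since $\alpha$ and $\rho$ are positive. ∎

### 5.4 Proof of Proposition 1

Write $x=(x',x_d)$. Let $\chi\neq0$ be a smooth function supported in $(0,1)^{d-1}$, with $|\chi|\le1$ and integral zero. Let $\zeta(z)=(1-|z|/2)_+$. For an integer $k$ with $\delta=k^{-\gamma}\le1/4$, put
$$\chi_\omega(x')=\sum_{j\in\{0,\dots,k-1\}^{d-1}}\omega_j\,\chi(kx'-j),\qquad\omega_j\in\{0,1\}.$$
Define $v=v_\omega(x)\in[-1/2,1/2]$ by
$$1/2-x_d=v+\delta\chi_\omega(x')\zeta(v/\delta).$$
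As a function of $v$, the right side has slope in $[1/2,3/2]$ and equals $v$ for $|v|\ge2\delta$. Set
$$f_\omega=1+\tfrac12\operatorname{sign}(v)|v|^\alpha .$$

Changing variables from $x_d$ to $v$ shows that $\int f_\omega\,dx_d-1$ is a constant multiple of $\chi_\omega(x')$. So $f_\omega$ is a density, with values in $[1/2,3/2]$.

The set $\{f_\omega\ge1\}$ is described by $\varphi=1/2-\delta\chi_\omega(x')-x_d$. The Hölder norm of order $\gamma$ of $\delta\chi_\omega$ is bounded, and $|v|/2\le|\varphi|\le3|v|/2$. This gives C3. If $\alpha>0$, every nontrivial level set has the form $\{v\ge v_0\}$, which is a fragment in a fixed Hölder ball, and C4 holds as well.

Changing one coordinate $\omega_j$ alters $f_\omega$ by at most $(2\delta)^\alpha$, on a set of measure at most $4\delta k^{1-d}$. The squared Hellinger distance is thus at most $C\delta^{2\alpha+1+\rho}$. The level set changes by measure $\delta k^{1-d}\int|\chi|$, within the $j$-th column.

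Choose $k$ so that $\delta$ is comparable to a sufficiently small multiple of $r_n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12), applied to the $k^{d-1}$ columns, bounds the minimax risk below by $\delta/C$. ∎

### 5.5 Proof of Proposition 2

We follow the standard argument for fractional posteriors (Zhang, 2006). Put $\Lambda_g=\prod_i(g/f_0)(X_i)^\eta$ and $H(g)=\int(\sqrt g-\sqrt{f_0})^2$. By (6), $\mathbb E\Lambda_g\le e^{-\eta nH(g)}$. Jensen's inequality gives
$$\eta n\int H\,d\pi_n\le\log\int e^{\eta nH}\Lambda_g\,d\pi-\log\int\Lambda_g\,d\pi .$$

The first term on the right has nonpositive mean. In the second, restrict the integral to the Kullback–Leibler neighbourhood, use $\pi\ge\pi_0/2$, and apply Jensen's inequality again. The mean of this term is at most $\log2+n\varepsilon^2+\eta n\varepsilon^2\le2n\varepsilon^2$. Since $\|g-f_0\|_1\le2\sqrt{H(g)}$,
$$\mathbb E\int\|g-f_0\|_1\,d\pi_n\le2\sqrt{2M}\,\varepsilon .$$

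Finally, $\int_E|f-f_0|\le\sum_i\|g_i-f_0\|_1$, and the mass of $f$ outside $E$ is at most the same sum. ∎

## 6 Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For integers $l,m,k\ge1$, consider the union of those classes of the $l$-th chain that can be covered by at most $e^k$ balls of radius $2^{-m}$. Any finite subset of this union lies in one such class. So the union contains at most $e^k$ functions at mutual distances greater than $2^{1-m}$. Let $\mathcal N_{l,m,k}$ be a maximal family of this kind. It is a $2^{1-m}$-net of the union.

Draw a random set $\{\psi>i2^{-m}\}$, with $\psi\in\mathcal N_{l,m,k}$ and $i\in\mathbb Z$, using probabilities proportional to the summable weights
$$e^{-k}(lmk)^{-2}(1+|i|)^{-2}.$$
Let $\nu$ be the law of $S\setminus S'$, where $S$ and $S'$ are two independent draws.

Let $\Phi$ be a regular class of the $l$-th chain, and fix $\varphi\in\Phi$, $u$ and $\epsilon$. As $|\varphi|\le Q$, we may assume $|u|\le Q+2$. Take $m$ with $\epsilon/16<2^{-m}\le\epsilon/8$, and $k=\lceil Q2^{m\rho}\rceil$. Choose $\psi\in\mathcal N_{l,m,k}$ within $\epsilon/4$ of $\varphi$, and $i$ with $i2^{-m}\in[u+\epsilon/4,u+\epsilon/2]$. The set $S=\{\psi>i2^{-m}\}$ has probability at least $\exp(-C\epsilon^{-\rho})$, and
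$$\{\varphi\ge u+\epsilon\}\subset S\subset\{\varphi>u\}.$$
In the same way, choose $S'$ with $\{\varphi'\ge u'\}\subset S'\subset\{\varphi'>u'-\epsilon\}$. Then $A=S\setminus S'$ satisfies C2. ∎

**Proof of Lemma 2.** Let $\xi_0,\xi_+,\xi_-$ be independent Poisson processes with respective intensities
$$h\min(r,1),\qquad h_+=h(r-1)_+,\qquad h_-=h(1-r)_+ .$$
Then $\xi_0+\xi_+$ has intensity $hr$, and $\xi_0+\xi_-$ has intensity $h$. The points of $\xi_+$ and $\xi_-$ lie in $A$. The hypothesis on $R$ and the generating functional of the Poisson process give
$$\mathbf E_{hr}R\le\mathbf E R(\xi_0)\,\exp\int_A h_+(\sigma-1),\qquad\mathbf E_hR\ge\mathbf E R(\xi_0)\,\exp\int_A h_-(\sigma^{-1}-1).$$
The change of measure formula for Poisson processes reads
$$\mathbf E_h\Big[R(\xi)\prod_{x\in\xi}r(x)\Big]=\exp\Big(\int_A(h_+-h_-)\Big)\,\mathbf E_{hr}R .$$
Combining the three relations bounds the left side by $\mathbf E_hR\cdot\exp\int_A(\sigma h_+-h_-/\sigma)$. ∎

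## References

Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Bhattacharya, A., Pati, D. and Yang, Y. (2019) Bayesian fractional posteriors. *Ann. Statist.*, **47**, 39–66.

Bronshtein, E.M. (1976) ε-entropy of convex sets and functions. *Siberian Math. J.*, **17**, 393–398.

Gayraud, G. and Rousseau, J. (GR) Nonparametric Bayesian estimation of level sets. Working paper, CREST.

Gayraud, G. and Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

Genest, C. and Zidek, J.V. (1986) Combining probability distributions: a critique and an annotated bibliography. *Statist. Sci.*, **1**, 114–135.

Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000) Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

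Hartigan, J.A. (1975) *Clustering Algorithms.* New York: Wiley.

Hartigan, J.A. (1987) Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.*, **82**, 267–270.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015) On adaptive posterior concentration rates. *Ann. Statist.*, **43**, 2259–2295.

Kolmogorov, A.N. and Tikhomirov, V.M. (1961) ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2*, **17**, 277–364.

Lecué, G. (2007) Simultaneous adaptation to the margin and to complexity in classification. *Ann. Statist.*, **35**, 1698–1721.

Li, M. and Ghosal, S. (2017) Bayesian detection of image boundaries. *Ann. Statist.*, **45**, 2190–2217.

Li, W. and Ghosal, S. (2021) Posterior contraction and credible regions for level sets. *Electron. J. Statist.*, **15**, 2647–2689.

Matheron, G. (1968) Schéma booléen séquentiel de partition aléatoire. Note N-83, Centre de Morphologie Mathématique, Fontainebleau.

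McSherry, F. and Talwar, K. (2007) Mechanism design via differential privacy. *Proc. 48th IEEE FOCS*, 94–103.

Müller, D.W. and Sawitzki, G. (1991) Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.*, **86**, 738–746.

Polonik, W. (1995) Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, **23**, 855–881.

Rigollet, P. and Vert, R. (2009) Optimal rates for plug-in estimators of density level sets. *Bernoulli*, **15**, 1154–1178.

Ročková, V. and Rousseau, J. (2024) Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.*, **119**; arXiv:2105.12793.

Singh, A., Scott, C. and Nowak, R. (2009) Adaptive Hausdorff estimation of density level sets. *Ann. Statist.*, **37**, 2760–2782.

Syring, N. and Martin, R. (2020) Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Ann. Statist.*, **48**, 1498–1513.

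Tsybakov, A.B. (1997) On nonparametric estimation of density level sets. *Ann. Statist.*, **25**, 948–969.

Tsybakov, A.B. (2004) Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, **32**, 135–166.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* New York: Springer.

Walker, S. and Hjort, N.L. (2001) On Bayesian consistency. *J. R. Statist. Soc. B*, **63**, 811–821.

Willett, R.M. and Nowak, R.D. (2007) Minimax optimal level-set estimation. *IEEE Trans. Image Process.*, **16**, 2965–2979.

Zhang, T. (2006) From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, **34**, 2180–2210.
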